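# Local conformal prediction with fixed features: one small rotation is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP) gives coverage on average over a neighbourhood of the test point, provided that the training features are i.i.d. We ask what is possible when the training and test features are all fixed and arbitrary. In dimension two or more, we show that finite-sample coverage holds for every conditional law of the response once the whole configuration is displaced by a single random rigid motion, however small. Test-conditional coverage, and validity under every covariate shift, therefore hold for all stationary isotropic random fields, with no smoothness, mixing or Gaussian assumption.

We also characterize the designs on which valid sets can be informative at every level: the distances from the test point must occupy a diverging number of dyadic scales. Our sets converge to the oracle whenever the design accumulates at the test point. The rotation cannot be dropped. Under stationarity alone, valid sets at any level above one half have infinite expected length for almost every design, however dense.

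***Keywords:*** conformal prediction, conditional coverage, fixed design, covariate shift, random fields, random localization

## 1 Introduction

Suppose that responses $Y_1,\dots,Y_n\in\mathcal Y$ are observed at features $x_1,\dots,x_n\in\mathbb R^d$, and that we want a prediction set $\hat C$ for the response $Y_0$ at a further feature $x_0$. Let $P_x$ denote the law of the response at $x$, and write $P=(P_x)$. The ideal guarantee is
$$\mathbb P\{Y_0\in\hat C\}\ge1-\alpha\quad\text{for all }P\text{ and all }x_0,x_1,\dots,x_n.\tag{1}$$
This would give test-conditional coverage and validity under every covariate shift. It would also apply to features that were never sampled at random, such as the sites of a monitoring network. But no useful method satisfies (1), since $P_{x_0}$ can be changed without affecting the data (Vovk, 2012; Lei and Wasserman, 2014). Some averaging is needed, and this paper asks how little will do.

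### 1.1 Background: local coverage by randomization

The RLCP method of Hore and Barber (2025) draws a random centre near the test point and computes a weighted quantile of the scores around that centre. It gives approximate coverage over small balls, and under smooth covariate shifts, for every $P$.

That guarantee relaxes (1) in two ways. It averages over the position of the test point, and it averages over all $nd$ coordinates of an i.i.d. training design. The second average supplies the weighted exchangeability on which the proof rests.

### 1.2 Our contributions

We replace the second average by one small rotation, shared by all the features. In the plane, the only remaining randomness in the design is then a shift and an angle. We call such a motion a *jitter*. For $d\ge2$ we achieve three aims.

- **(A1) Validity for every design.** One method has coverage at least $1-\alpha$ for all $n$, all features and all $P$, on average over the jitter (Theorem 1). For any isotropic random field, this gives coverage conditional on all the features (Corollary 1).
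- **(A2) Informative sets on the largest possible class of designs.** The method converges to the oracle whenever the distances to the test point occupy a diverging number of small dyadic scales. Otherwise, no valid method is informative at every level (Theorem 2 and Corollary 2).
- **(A3) Polynomial rates.** If the design fills a neighbourhood of the test point, a Voronoi-weighted version of RLCP has coverage error polynomial in the fill distance, uniformly over $P$ (Theorem 3).

**Organization of the paper.** Section 2 shows that translations are not enough and defines our two models. Section 3 gives the methods and Section 4 their guarantees. Section 5 discusses related work and limitations. The remaining proofs are in the Appendix.

## 2 Averaging over the position of the design

We place the origin at the test point, so that $x_0=0$. We write $\mathbb B(x,r)$ for a closed Euclidean ball. Methods may be randomized and may depend on the design.

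A *random field* is a random kernel $P$ such that $P_x(B)$ is jointly measurable in $x$ and the underlying randomness. Given $P$, the responses $Y_i\sim P_{x_i}$ are independent. Point masses are allowed, so this covers every measurable spatial process, with or without observation noise. The field is *stationary* if its finite-dimensional laws are invariant under translations. It is *isotropic* if they are invariant under both translations and rotations.

### 2.1 An initial approach: translations

One might hope that it suffices for no location to be special. This fails for almost every design.

**Proposition 1 (Stationarity is not enough).** *Let $d\ge1$, and let $x_1,\dots,x_n$ be linearly independent over $\mathbb Q$. Suppose that $\hat C$ has coverage at least $1-\alpha$ for every stationary field. Then, under every stationary field,*
$$\mathbb P\{y\in\hat C\}\ge1-2\alpha\quad\text{for all }y\in\mathcal Y.$$
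*In particular, if $\mathcal Y=\mathbb R$ and $\alpha<1/2$, the expected length of $\hat C$ is infinite.*

*Proof.* Fix $\epsilon\in(0,1/2)$. By Kronecker's theorem there is $\xi\in\mathbb R^d$ such that $\langle\xi,x_i\rangle$ is within $\epsilon$ of $1/2$ modulo 1 for all $i\ge1$. Draw $W$ uniformly from $[0,1)$, independently of the field $P$, and let
$$A=\{x:\ (\langle\xi,x\rangle+W)\bmod 1<1/2-\epsilon\}.$$
If $0\in A$, then no training feature lies in $A$.

Define a stationary field by $P'_x=\delta_y$ on $A$ and $P'_x=P_x$ elsewhere. Given $0\in A$, we have $Y_0=y$, while the training responses have the same law as under $P$. Validity under $P'$ gives $\alpha\ge(1/2-\epsilon)\,\mathbb P_P\{y\notin\hat C\}$. Now let $\epsilon\to0$. ∎

A method that is valid for every fixed $P$ after a random translation of the design is valid for every stationary field. Proposition 1 therefore applies to such methods too.

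### 2.2 Adding a rotation

From now on $d\ge2$. Fix $\tau>0$ and $\rho\ge1$. A *$(\tau,\rho)$-jitter* is a random map
$$\gamma(x)=U+Rx,$$
where $U$ is uniform on $\mathbb B(0,\tau)$, and $R$ is an independent rotation whose density with respect to Haar probability measure is at most $\rho$. For example, a planar rotation through an angle uniform on $[-\phi,\phi]$ has $\rho=\pi/\phi$. Both the shift and the angle may be arbitrarily small.

We consider two models.

- **Jitter model.** $P$ is any fixed kernel. Given $\gamma$, which is unobserved, the responses $Y_i\sim P_{\gamma(x_i)}$ are independent.
- **Isotropic model.** $P$ is any isotropic field, and the features are not moved.

A method is *valid* in a model if its coverage is at least $1-\alpha$ for every member of that model.

Applying an independent jitter to an isotropic field does not change the law of the responses. Conditioning on the field shows that every coverage bound in the jitter model also holds in the isotropic model, with $\rho=1$ and any $\tau$ we choose.

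## 3 Random localization for a fixed design

Fix a score $s:\mathcal Y\to\mathbb R$, chosen independently of the field, the jitter and the responses, and let $S_i=s(Y_i)$. For real responses, intersecting the sets for $s(y)=y$ and $s(y)=-y$ at level $\alpha/2$ gives an equal-tailed interval. For a law $G$ on $\mathbb R$, we abbreviate $G((-\infty,t])$ to $G(t)$.

A *localization* consists of three random objects, drawn independently of everything else:

- a bandwidth $h>0$;
- a centre $\tilde X$ that, given $h$, is uniform on $\mathbb B(0,h)$;
- a probability vector $w=(w_1,\dots,w_n)$, which may depend on $h$ and $\tilde X$.

We require that $2h\le\tau/d$, and that $w_i=0$ whenever $\|x_i\|>\tau/d$. For a finite grid $T\subset\mathbb R$ and a level $\beta\in(0,1)$, define
$$\hat G=\sum_{i=1}^nw_i\delta_{S_i},\qquad \hat q=\min\{t\in T:\hat G(t)\ge1-\beta\},\qquad \hat C=\{y:s(y)\le\hat q\},\tag{2}$$
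with $\min\emptyset=+\infty$.

### 3.1 Arbitrary designs: a random scale

The number of dyadic scales occupied within distance $r$ of the test point is
$$M(r)=\#\big\{\lfloor\log_2\|x_i\|\rfloor:\ 0<\|x_i\|\le r\big\}.$$
The *random-scale method* has four steps.

1. Let $M=M(\tau/(2d))$ and $k=\lfloor\sqrt{M/2}\rfloor$. If $k<2$, return $\mathcal Y$.
2. Using every other occupied scale, select training features $z_1,\dots,z_{k^2}\in\mathbb B(0,\tau/(2d))$ with $\|z_{j+1}\|\ge2\|z_j\|>0$.
3. Split them into $k$ consecutive blocks of size $k$. Choose one block uniformly at random, and give each of its points weight $1/k$.
4. Let $T=\{j/k:j\in\mathbb Z,\ |j|\le k^2\}$, $\ell=\lceil\log_2(2k^2+2)\rceil$ and $\eta_k=9(\rho\ell^2/k)^{1/3}$. If $\eta_k\ge\alpha$, return $\mathcal Y$. Otherwise return (2) with $\beta=\alpha-\eta_k$.

This is a localization, with $h$ equal to the smallest norm in the chosen block. The centre $\tilde X$ appears only in the analysis.

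### 3.2 Space-filling designs: a random centre

*Voronoi RLCP* uses a fixed bandwidth $h$. The weight $w_i$ is the fraction of the volume of $\mathbb B(\tilde X,h)$ whose nearest training feature is $x_i$, with ties broken by index. No grid is needed, and the threshold is $\hat q=\mathrm{Quantile}_{1-\alpha}(\hat G)$.

## 4 Theoretical guarantees

We first prove a bound for every localization. We then apply it to the two methods, with the converse for (A2) in between.

### 4.1 A key property

Let $\kappa$ be the uniform law on $\mathbb B(\tilde X,h)$, and let $\mu=\sum_iw_i\delta_{x_i}-\kappa$. Write $\mathcal F\mu(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}\mu(dx)$. With $\theta$ an independent uniform point on the unit sphere, define the *discrepancy*
$$\Delta=\max\Big\{\mathbb E\sum_iw_i^2,\ \ \sup_{\omega\ge0}\mathbb E\,|\mathcal F\mu(\omega\theta)|^2\Big\}.$$
It depends only on the design and the localization.

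**Proposition 2 (Key property).** *Let $|T|<2^\ell$ for an integer $\ell\ge1$, and let $\hat q^-$ be the largest point of $T\cup\{-\infty\}$ strictly below $\hat q$. In the jitter model, for every $P$,*
$$\mathbb P\{S_0\le\hat q\}\ge1-\beta-\eta\qquad\text{and}\qquad\mathbb P\{S_0\le\hat q^-\}\le1-\beta+\eta,$$
*where $\eta=d\,\mathbb E[h]/\tau+3(\rho\ell^2\Delta)^{1/3}$.*

The second inequality limits overcoverage, up to one grid step.

The proof compares $\hat G$ with the law that RLCP would use if it knew the score distribution throughout its ball. Let $Q_x$ be the law of $s(Y)$ for $Y\sim P_x$. Let $G_c$ be the average of $Q_x$ over $x\in\mathbb B(c,h)$, and put $G=G_{\gamma(\tilde X)}$.

**Lemma 1.** *For $u\ge0$, each of the events $\{G([S_0,\infty))\le u\}$ and $\{G(S_0)\le u\}$ has probability at most $u+d\,\mathbb E[h]/\tau$.*

*Proof.* Condition on $h$. The vector $V=R\tilde X$ is uniform on $\mathbb B(0,h)$ and independent of $U$. Given $(U,V)$, we have $S_0\sim Q_U$ and $G=G_{U+V}$.

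For $\|v\|\le h$, the laws of $U+v$ and $U$ are within total variation distance $1-(1-h/\tau)^d\le dh/\tau$. At that cost, we may replace the pair $(U,U+V)$ by $(U-V,U)$. After the replacement, $G=G_U$, and the law of $S_0$ given $U$ is exactly $G_U$. Each event then has probability at most $u$. ∎

Let $\bar Q$ be the average of $Q_x$ over $\mathbb B(0,\tau+\tau/d)$.

**Lemma 2.** *For every Borel set $I\subseteq\mathbb R$,*
$$\mathbb E\big(\hat G(I)-G(I)\big)^2\le e\rho\Delta\,\bar Q(I).\tag{3}$$
*Moreover, partition $\mathbb R$ into at most $2^\ell$ consecutive intervals, and let $Z$ be the maximum of $|\hat G(I)-G(I)|$ over initial unions $I$ of these intervals. Then $\mathbb EZ^2\le e\rho\ell^2\Delta$.*

*Proof.* Let $f(x)=Q_x(I)\mathbf 1\{\|x\|\le\tau+\tau/d\}$, and let $v_\tau$ be the volume of $\mathbb B(0,\tau)$. Given $\gamma$ and the localization, $\hat G(I)-G(I)$ has mean $\int f(\gamma(x))\mu(dx)$ and variance $\sum_iw_i^2\,f(\gamma(x_i))(1-f(\gamma(x_i)))$.

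The density of $U$ is at most $1/v_\tau$, so the expected variance is at most $\Delta v_\tau^{-1}\int f(1-f)$. For the mean, Plancherel's theorem gives
$$\int\Big|\int f(u+Rx)\,\mu(dx)\Big|^2du=(2\pi)^{-d}\int|\mathcal Ff(\xi)|^2\,|\mathcal F\mu(R^\top\xi)|^2\,d\xi .$$
Under Haar measure, $R^\top\xi$ is uniform on a sphere. Hence $\mathbb E|\mathcal F\mu(R^\top\xi)|^2\le\rho\Delta$ for every $\xi$, and the expected squared mean is at most $\rho\Delta v_\tau^{-1}\int f^2$. The two contributions total at most
$$\rho\Delta v_\tau^{-1}\int f=\rho\Delta(1+1/d)^d\,\bar Q(I),$$
which proves (3).

For the second claim, group the intervals into dyadic blocks of sizes $1,2,\dots,2^{\ell-1}$. Each proper initial union is a disjoint union of at most one block of each size. By Cauchy–Schwarz, $Z^2\le\ell\sum_I(\hat G(I)-G(I))^2$, where the sum runs over all blocks. Blocks of the same size are disjoint, so (3) gives the bound. ∎

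*Proof of Proposition 2.* Use the partition into right-closed intervals cut out by $T$, and set $\delta=(e\rho\ell^2\Delta)^{1/3}$. By Lemma 2, $\mathbb P\{Z>\delta\}\le\delta$. On the event $Z\le\delta$,
$$S_0>\hat q\ \Rightarrow\ G([S_0,\infty))\le1-G(\hat q)\le\beta+\delta,$$
$$S_0\le\hat q^-\ \Rightarrow\ G(S_0)\le G(\hat q^-)\le1-\beta+\delta .$$
Apply Lemma 1, and note that $2e^{1/3}<3$. ∎

### 4.2 Coverage for every design

Say that $Q_x$ has a *unique quantile* $q(x)$ if $Q_x(t)<1-\alpha$ for $t<q(x)$ and $Q_x(t)>1-\alpha$ for $t>q(x)$. This is the threshold of an oracle that knows the conditional law.

**Theorem 1 (Validity and efficiency).** *Consider the random-scale method in the jitter model.*

*(a) For every $n$, every design and every $P$, we have $\mathbb P\{Y_0\in\hat C\}\ge1-\alpha$.*

*(b) Suppose that $Q_x$ has a unique quantile for almost every $x$. Along any sequence of designs with $M(\tau/(2d))\to\infty$, we have $\hat q-q(\gamma(x_0))\to0$ in probability.*

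The level correction $\eta_k$ has order $\rho^{1/3}M^{-1/6}\log^{2/3}M$, with a universal constant. The features need not surround the test point. They may, for instance, all lie on one ray.

The main step is the following estimate, proved in Appendix A.1.

**Lemma 3.** *For $k\ge2$, the random-scale localization has $\Delta\le20/k$.*

To see why it holds, consider one wave in the Fourier expansion of the score distribution. On a block much smaller than the wavelength, the wave is nearly constant, so the block and the ball agree. On a block much larger than the wavelength, the rotation decorrelates the wave's values at different points, so both averages are nearly zero. Only a bounded number of blocks lie between these regimes, and the random choice usually misses them. Without a rotation, the wave used in Proposition 1 spoils every block at once.

*Proof of Theorem 1.* (a) We may assume that the method does not return $\mathcal Y$. Each block has $k$ points whose norms at least double, so $h\le2^{-k}\tau/d$. By Lemma 3, the error in Proposition 2 is at most $2^{-k}+3(20\rho\ell^2/k)^{1/3}\le\eta_k$. Since $\beta=\alpha-\eta_k$, the claim follows.

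(b) Here $k\to\infty$ and $\eta_k\to0$. Fix $t$ and let $f(x)=Q_x(t)$. By (3) and Lemma 3, $\hat G(t)-G(t)\to0$ in probability. By continuity of translation in $L^1_{\rm loc}$,
$$\mathbb E|G(t)-f(U)|\le\sup_{\|v\|\le2^{1-k}\tau/d}\mathbb E|f(U+v)-f(U)|\to0 .$$
Thus $\hat G(t)\to Q_U(t)$ in probability.

Given $\epsilon>0$, choose a finite set that, with probability at least $1-\epsilon$, contains points $t_1<q(U)<t_2$ within $\epsilon$ of $q(U)$. On this event, up to a vanishing probability, $\hat G(t_1)<1-\alpha$ and $\hat G(t_2)\ge1-\alpha+\eta_k$. For large $k$, it follows that $t_1<\hat q\le t_2+1/k$. Since $U=\gamma(x_0)$, this proves (b). ∎

We can now return to random features.

**Corollary 1 (Test-conditional coverage and covariate shift).** *Let $P$ be an isotropic field. Let $(X_0,\dots,X_n)$ have any joint law, independent of $P$. The random-scale method, with $\rho=1$ and any fixed $\tau$, satisfies*
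$$\mathbb P\{Y_0\in\hat C\mid X_0,X_1,\dots,X_n\}\ge1-\alpha\quad\text{almost surely}.$$
*Suppose also that $X_1,X_2,\dots$ are i.i.d. from a nonatomic law, that $X_0=x_0$ lies in its support, and that $Q_{x_0}$ almost surely has a unique quantile. Then $\hat q\to q(x_0)$ in probability.*

*Proof.* Condition on the features. An independent jitter preserves the joint law of the responses and the score distribution at the test point. So we may introduce one and apply Theorem 1 conditionally on $P$.

For the second claim, $x_0$ is almost surely a limit point of the training features, so $M(\tau/(2d))\to\infty$. By stationarity and Fubini's theorem, the quantile is almost surely unique at almost every $x$. ∎

No relation between the training and test feature laws is needed for validity, not even overlapping supports.

### 4.3 Which designs allow informative prediction?

In this subsection, assume that $x_i\ne x_0$ for all $i\ge1$.

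**Theorem 2 (Many scales are necessary).** *If $\hat C$ is valid in the isotropic model, then for every isotropic field and every $y\in\mathcal Y$,*
$$\mathbb P\{y\in\hat C\}\ge1-6^{dM(\infty)}\alpha .$$
*If $\hat C$ is valid in the jitter model, the same bound holds for every $P$, with $M(2\tau)$ in place of $M(\infty)$.*

The proof is in Appendix A.2.

For real responses, call a sequence of designs *informative* in a model if, for every $\alpha\in(0,1)$, there are valid sets that are bounded with probability tending to one when the responses are i.i.d. standard normal. This is a very weak demand, yet it already implies that oracle length is attainable.

**Corollary 2 (Characterization).** *Fix $d\ge2$. A sequence of designs is informative*

- *in the jitter model, for any fixed jitter, if and only if $M(1)\to\infty$;*
- *in the isotropic model if and only if $M(\infty)\to\infty$.*

*In the first case, valid sets can attain the oracle limit of Theorem 1(b). In the second case, they can attain it whenever the responses are i.i.d. with unique quantiles.*

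*Proof.* We have $|M(r)-M(1)|\le|\log_2r|+2$, so the value of a finite cutoff does not matter.

Sufficiency in the jitter model is Theorem 1, applied to the scores $y$ and $-y$. In the isotropic model, take $\rho=1$ and $\tau=2d\max_i\|x_i\|$. For i.i.d. responses, $\hat G$ is then the empirical law of $k\to\infty$ independent scores, and its quantiles converge.

Conversely, suppose that the relevant count in Theorem 2 is at most $m$ along a subsequence, and take $\alpha=6^{-dm}/2$. Each integer belongs to $\hat C$ with probability at least $1/2$. By the reverse Fatou lemma, $\hat C$ contains infinitely many integers with probability at least $1/2$. ∎

For a single growing design $x_1,x_2,\dots$, the first condition says that the features accumulate at the test point. The second says that they accumulate at the test point or at infinity.

### 4.4 Faster rates for space-filling designs

**Theorem 3 (Voronoi RLCP).** *Let $0<\epsilon\le h\le\tau/(3d)$. Suppose that every point of $\mathbb B(0,2h)$ is within distance $\epsilon$ of a training feature. In the jitter model, for every $P$, Voronoi RLCP satisfies*
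$$\mathbb P\{S_0\le\hat q\}\ge1-\alpha-\eta\qquad\text{and}\qquad\mathbb P\{S_0<\hat q\}\le1-\alpha+\eta,$$
*where*
$$\eta=\frac{dh}\tau+C_d\Big(\rho\,\frac\epsilon h\log^2\frac\tau\epsilon\Big)^{1/3}.$$
*In the isotropic model, $h$ has no upper limit, and the bounds hold with $\eta=C_d\big((\epsilon/h)\log^2(2h/\epsilon)\big)^{1/3}$. The constant $C_d$ depends only on $d$.*

The proof is in Appendix A.3. When $\eta<\alpha$, running the method at level $\alpha-\eta$ makes it valid. For $n$ evenly spread features in a fixed ball around the test point, the isotropic error is $O(n^{-1/(3d)}\log^{2/3}n)$.

**The dependence on the number of scales.** Theorem 1 is polynomial in $M$, while Theorem 2 is exponential. Both behaviours occur.

- Take an $\epsilon$-net of $\mathbb B(0,2h)$ that stays at least $\epsilon/4$ from the origin. Then $M(\infty)\le\log_2(h/\epsilon)+5$, so the isotropic error in Theorem 3 is exponentially small in $M(\infty)$.
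- Take one feature per scale, so that $n=M(\infty)$. Replacing each response independently by $y$ with probability $1/(n+1)$ shows that every valid method has $\mathbb P\{y\notin\hat C\}\le e(n+1)\alpha$. Levels much smaller than $1/n$ are therefore out of reach.

## 5 Discussion and extensions

Local distribution-free guarantees do not require randomly sampled features. A single shared rigid motion is enough, and the geometry of the design then decides whether prediction can be informative.

### 5.1 Related work

**Local coverage.** Lemma 1 is the random-centre argument of Hore and Barber (2025), applied to a continuum of locations. Conrad et al. (2026) and Min et al. (2026) bound the conditional coverage error of RLCP for randomly sampled features, under regularity conditions on the conditional law. Their bounds concern a fixed $P$ with no jitter, so they complement ours.

**Spatial and dependent data.** The closest statistical work is Mao et al. (2024). They obtain exact coverage for randomly sampled sites. At a fixed site, they obtain infill-asymptotic coverage for a given process with a mean-square continuous spatial component. Jiang and Xie (2024) treat random sites under stationarity and mixing. GeoUniCP (2026) combines random localization with a known sampling design.

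Barber et al. (2023) and Barber and Pananjady (2025) bound the coverage loss by departures from exchangeability, which need not be small here. Dobriban and Yu (2023) use group symmetries of the full data vector, whereas a generic finite design has no rigid symmetry. We know of no earlier finite-sample guarantee at fixed irregular sites that is uniform over isotropic fields.

**Sources of the proof ideas.** Combining the decay of spherical Fourier transforms with a pigeonhole over scales is Bourgain's (1986) method for finding distances in dense sets. Sets that avoid distances at many scales were studied by Falconer (1986) and Bukh (2008), and the intersection construction in Theorem 2 comes from that literature. Random window lengths were used for sequence prediction by Drucker (2013) and Qiao and Valiant (2019). Fourier variance calculations for randomly moved point sets go back to Kendall (1948). The chaining in Lemma 2 is the Rademacher–Menshov argument, and (6) below is a form of the trace inequality of Agmon and Hörmander (1976).

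### 5.2 The role of randomization

Proposition 2 needs random weights. Suppose that $w$ is fixed, and let $A=\sum_iw_ie^{\mathrm i\langle\xi,x_i\rangle}$ and $g=\mathbb E|\mathcal F\kappa(\xi)|^2$. The calculation behind (5) gives
$$\mathbb E|\mathcal F\mu(\xi)|^2=|A-g|^2+g(1-g).$$
As $\|\xi\|$ grows, $g$ moves continuously from 1 to 0. Hence $\Delta\ge1/4$ for every design. This rules out fixed weights for our bound, though not every deterministic method.

In one dimension, a random change of units can replace the rotation. Place the features on the first axis of $\mathbb R^2$, and let $P$ ignore the second coordinate. A planar jitter then acts as $x\mapsto U_1+x\cos\phi$, and Theorem 1 applies.

### 5.3 Limitations

Our guarantees average over the jitter or the field, so they do not contradict the impossibility of (1). The design and the score must be chosen independently of that randomness. In particular, we do not cover a score fitted to other observations of the same field.

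Theorem 1 settles what is possible, but its level correction is far too large for routine use. We have not shown that the exponents in Theorems 1 and 3 are optimal, and we report no experiments.

## References

- Agmon, S. and Hörmander, L. (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
- Bourgain, J. (1986). A Szemerédi type theorem for sets of positive density in $\mathbb R^k$. *Israel J. Math.* 54.
- Bukh, B. (2008). Measurable sets with excluded distances. *Geom. Funct. Anal.* 18.
- Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
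- Dobriban, E. and Yu, M. (2023). SymmPI: predictive inference for data with group symmetries. arXiv:2312.16160.
- Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5.
- Falconer, K. J. (1986). The realization of small distances in plane sets of positive measure. *Bull. London Math. Soc.* 18.
- GeoUniCP (2026). GeoUniCP: geographic conformal prediction whose validity follows the observation design. arXiv:2612.12519.
- Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *J. R. Stat. Soc. B* 87. arXiv:2310.07850.
- Jiang, H. and Xie, Y. (2024). Spatial conformal inference through localized quantile regression. arXiv:2412.01098.
- Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* 19.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.
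- Mao, H., Martin, R. and Reich, B. J. (2024). Valid model-free spatial prediction. *J. Amer. Statist. Assoc.* 119.
- Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
- Qiao, M. and Valiant, G. (2019). A theory of selective prediction. *COLT*.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

## A Proofs

### A.1 Proof of Lemma 3

**Spherical averages.** Let $\Omega(u)=\mathbb E\cos(\sqrt d\,u\,\theta_1)$. We claim that, for $u>0$,
$$1-\Omega(u)\le u^2/2,\qquad|\Omega(u)|\le u^{-1/2}.\tag{4}$$
The first bound follows from $\mathbb E\theta_1^2=1/d$.

For the second, let $r=(\theta_1^2+\theta_2^2)^{1/2}$, so that $\Omega(u)=\mathbb EJ_0(\sqrt d\,ur)$. The Bessel function satisfies $|J_0(t)|\le\sqrt{2/(\pi t)}$ (Szegő, 1975, Theorem 7.31.2). Write $\theta=N/\|N\|$ with $N$ standard Gaussian. Since $\theta$ and $\|N\|$ are independent,
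$$\mathbb Er^{-1/2}\cdot\mathbb E\|N\|^{-1/2}=\mathbb E(N_1^2+N_2^2)^{-1/4}=2^{-1/4}\Gamma(3/4)<1.04 .$$
By Jensen's inequality, $\mathbb E\|N\|^{-1/2}\ge d^{-1/4}$. Therefore $|\Omega(u)|\le1.04\sqrt{2/\pi}\,u^{-1/2}\le u^{-1/2}$.

**One block.** Write the frequency as $\xi=\sqrt d\,\omega\theta$, which does not change the supremum in $\Delta$. Fix a block whose smallest and largest norms are $a$ and $b$, so that $h=a$. Put
$$A=\frac1k\sum_{j\in\text{block}}e^{\mathrm i\langle\xi,z_j\rangle},\qquad m=\mathbb E\,\Omega(\omega\|\tilde X\|).$$
Then $\mathcal F\kappa(\xi)=me^{\mathrm i\langle\xi,\tilde X\rangle}$, whose mean given $\theta$ is $m^2$. Hence
$$\mathbb E|\mathcal F\mu(\xi)|^2=(1-m^2)\,\mathbb E|A|^2+m^2\,\mathbb E|A-1|^2.\tag{5}$$

We have $\mathbb E\|\tilde X\|^{-1/2}=\frac d{d-1/2}a^{-1/2}\le\frac43a^{-1/2}$. Also, distinct points of the block are at least $a$ apart. So (4) gives
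$$1-m^2\le(\omega a)^2,\qquad m^2\le\frac2{\omega a},\qquad\mathbb E|A-1|^2\le(\omega b)^2,\qquad\mathbb E|A|^2\le\frac1k+(\omega a)^{-1/2}.$$

**Summing over blocks.** The intervals $[a,b]$ of different blocks are disjoint. Both endpoints grow by a factor of at least $2^k\ge4$ from one block to the next. There are three cases.

- If $\omega b<1$, then (5) is at most $2(\omega b)^2$. These blocks contribute at most $32/15$ in total.
- If $\omega a>1$, then (5) is at most $1/k+(\omega a)^{-1/2}+8/(\omega a)$. These blocks contribute at most $1+2+32/3$ in total.
- At most one block has $\omega a\le1\le\omega b$, and it contributes at most 4.

The total is less than 20, and each block is chosen with probability $1/k$. Since also $\sum_iw_i^2=1/k$, we obtain $\Delta\le20/k$. ∎

### A.2 Proof of Theorem 2

**A set avoiding the occupied scales.** Take a maximal subset of the torus $(\mathbb R/3\mathbb Z)^d$ with mutual distances at least 3, and lift it periodically to $\mathbb R^d$. The lifted points are at least 3 apart. By maximality, the balls of radius 3 around them cover $\mathbb R^d$. The open balls of radius $1/2$ around them are disjoint, so their union has density at least $6^{-d}$. No two points of this union are at a distance in $[1,2]$.

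For each scale $j$ counted by $M(r)$, dilate this set by $2^j$, shift it uniformly modulo its period, and apply a Haar rotation. Do this independently for each $j$, and independently of everything else. Let $A$ be the intersection of the resulting sets. Then:

- the law of $A$ is invariant under rigid motions;
- $p=\mathbb P\{0\in A\}\ge6^{-dM(r)}$;
- if $0<\|x_i\|\le r$, no two points of $A$ are at distance $\|x_i\|$.

**Isotropic model.** Take $r=\infty$. Given an isotropic field $P$, replace $P_x$ by $\delta_y$ on $A$. The new field is isotropic. Given $0\in A$, we have $Y_0=y$, and the training responses have their law under $P$. Hence $\alpha\ge p\,\mathbb P_P\{y\notin\hat C\}$.

**Jitter model.** Take $r=2\tau$, and replace $P_x$ by $\delta_y$ on $A\cap\mathbb B(0,\tau)$. Validity holds for each realization of $A$, and so on average over $A$. The event $U\in A$ has probability $p$ given $\gamma$, so it is independent of $\gamma$.

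On this event $Y_0=y$. A training feature with $\|x_i\|\le2\tau$ is mapped outside $A$, and any other training feature is mapped outside $\mathbb B(0,\tau)$. The training responses therefore have their original law, and again $\alpha\ge p\,\mathbb P_P\{y\notin\hat C\}$. ∎

### A.3 Proof of Theorem 3

Below, $C$ depends only on $d$. Features with positive weight have norm at most $2h+\epsilon\le\tau/d$, so the weights define a localization. We first show that $\Delta\le C\epsilon/h$.

Fix $\tilde X$, and let $K$ be the density of $\kappa$. For $v$ in its support, write the nearest training feature as $v+\epsilon D(v)$, where $\|D(v)\|\le1$. Then $\sum_iw_i^2\le\max_iw_i\le(\epsilon/h)^d$, and
$$\mathcal F\mu(\xi)=\int e^{\mathrm i\langle\xi,v\rangle}\big(e^{\mathrm i\epsilon\langle\xi,D(v)\rangle}-1\big)K(v)\,dv .$$

**A trace inequality.** Let $dS$ denote surface measure. If $|\psi|\le K$, then for every $\omega>0$,
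$$\int_{\|\xi\|=\omega}|\mathcal F\psi|^2\,dS\le Ch\|\psi\|_2^2\le Ch^{1-d}.\tag{6}$$
To prove this, cover the sphere by the $2d$ pieces on which $\pm\xi_j\ge\omega/\sqrt d$. Each piece is a graph over the remaining coordinates $\xi'$, with $dS\le\sqrt d\,d\xi'$. Let $\mathcal F'$ be the Fourier transform in those coordinates. The support of $\psi$ has width at most $2h$, so Cauchy–Schwarz gives
$$|\mathcal F\psi(\xi)|^2\le2h\int|\mathcal F'\psi(\xi',v_j)|^2\,dv_j .$$
Integrating over $\xi'$ and applying Plancherel's theorem proves (6).

Since also $|\mathcal F\psi|\le1$, the spherical average of $|\mathcal F\psi|^2$ is at most $C\min\{1,(\omega h)^{1-d}\}\le C/(\omega h)$.

**Frequencies $\omega\le1/\epsilon$.** Expanding the exponential over multi-indices $\nu$ gives
$$\mathcal F\mu(\xi)=\sum_{\nu\ne0}\frac{(\mathrm i\epsilon\xi)^\nu}{\nu!}\,\mathcal F(D^\nu K)(\xi).$$
The suprema of the coefficients over the sphere sum to at most $e^{d\epsilon\omega}-1\le C\epsilon\omega$. By Minkowski's inequality, the spherical average of $|\mathcal F\mu|^2$ is at most $C(\epsilon\omega)^2/(\omega h)\le C\epsilon/h$.

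**Frequencies $\omega>1/\epsilon$.** Cover the sphere by $C(\epsilon\omega)^{d-1}$ balls of radius $1/\epsilon$. On a ball with centre $\xi_0$,
$$\mathcal F\mu(\xi)=\sum_\nu\frac{(\mathrm i\epsilon(\xi-\xi_0))^\nu}{\nu!}\,\mathcal F\big(D^\nu e^{\mathrm i\epsilon\langle\xi_0,D\rangle}K\big)(\xi)-\mathcal FK(\xi).$$
The suprema of the coefficients sum to at most $e^d$. By (6), each ball contributes at most $Ch^{1-d}$ to $\int|\mathcal F\mu|^2\,dS$. The spherical average is therefore at most $C(\epsilon/h)^{d-1}\le C\epsilon/h$. This completes the bound $\Delta\le C\epsilon/h$.

**Removing the grid.** The ball defining $G$ lies inside the ball defining $\bar Q$. Thus $G\le\Lambda\bar Q$ as measures, with $\Lambda=e(\tau/h)^d$.

Let $J=\lceil\Lambda h/\epsilon\rceil$. Cut $\mathbb R$ at the $j/J$-quantiles of $\bar Q$, for $1\le j<J$, treating each cut point as a cell of its own. There are at most $2J-1$ cells. Each open cell has $\bar Q$-mass at most $1/J$, and hence $G$-mass at most $\epsilon/h$.

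Every half-line $(-\infty,t]$ is either an initial union of cells, or lies between two initial unions that differ by one open cell. Lemma 2, with $\ell\le C\log(\tau/\epsilon)$, now gives
$$\sup_t|\hat G(t)-G(t)|\le Z+\frac\epsilon h,\qquad\mathbb EZ^2\le\delta^3,\qquad\text{where }\delta=\Big(C\rho\,\frac\epsilon h\log^2\frac\tau\epsilon\Big)^{1/3}.$$
Outside an event of probability at most $\delta$, we have $Z\le\delta$, and so
$$S_0>\hat q\ \Rightarrow\ G([S_0,\infty))\le\alpha+\delta+\epsilon/h,$$
$$S_0<\hat q\ \Rightarrow\ G(S_0)\le1-\alpha+\delta+\epsilon/h .$$
Lemma 1 gives both claims with error $dh/\tau+2\delta+\epsilon/h$, which has the stated form. For the isotropic model, take $\rho=1$ and $\tau=3dh^2/\epsilon$. ∎
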